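\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Optimal lugsail lag windows and the variance of weighted batch means estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lugsail lag windows rise above one to counter the negative bias in estimators of a time-average covariance matrix $\Sigma$. For batch means, existing theory gives the leading bias and variance of a combination of two nested batch sizes, provided the batches are long enough for a strong invariance principle to apply. We obtain the bias and variance of weighted batch means estimators for general piecewise smooth windows, with no growth condition on the batch size beyond $b\to\infty$ and $n/b\to\infty$. The variance is that of the spectral variance estimator plus an explicit term involving greatest common divisors of the kinks of the window. We then replace the first-order bias statement by a finite-sample one. For reversible Markov chains with spectrum in a given interval, an explicit window yields $\Sigma\preceq \E\hat\Sigma\preceq(1+\eps)\Sigma$ with variance of order $\log(1/\eps)/n$. Its leading constant is given by a complete elliptic integral, and no estimator with this bias has a smaller one in the worst case. Windows bounded by one lose a factor that tends to $\pi/2$ as the correlation increases.
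\end{abstract}

\section{Introduction}

For a stationary process with lag covariances $R(s)$, the matrix $\Sigma=\sum_s R(s)$ determines the standard error of the sample mean. In Markov chain Monte Carlo (MCMC) it also determines effective sample sizes and stopping times. The usual spectral variance (SV) and batch means (BM) estimators of $\Sigma$ are too small under positive correlation. \citet{VF} addressed this with lugsail lag windows, which take values above one. Their main results (Theorems 4 and 6 there) concern $\hat\Sigma_L=(\hat\Sigma_b-c\hat\Sigma_{b/r})/(1-c)$, where $\hat\Sigma_s$ is the BM estimator with batch size $s$. With $\Gamma^{(q)}=-\sum_s|s|^qR(s)$, they read
\begin{equation}\label{eq:VF}
\begin{split}
\Bias(\hat\Sigma_L)&=\frac{1-rc}{1-c}\,\frac{\Gamma^{(1)}}{b}+o(b^{-1}),\\
\frac nb\Var(\hat\Sigma_L^{ij})&\to\Big[\frac1r+\frac{r-1}{r(1-c)^2}\Big](\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2).
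\end{split}
\end{equation}
We strengthen both statements.

The variance in \eqref{eq:VF} is stated under a strong invariance principle with error $D\psi(n)$, where $\E D^4<\infty$ and $\psi(n)^2\log n/b\to0$. It therefore excludes short batches. It also covers only one family of windows. \citet{LF} defined weighted BM estimators for general windows and found the variance for the flat-top window. They left the Tukey--Hanning window and other nonlinear windows unresolved (their Remark 4), and saw in simulations a Tukey--Hanning variance very close to that of the SV estimator. Results for a single batch size are in \citet{CGM}, \citet{FJ} and \citet{CBK}, and results for overlapping batches are in \citet{LVF}.

Theorem~\ref{thm:wbm} gives the bias and variance of weighted BM for piecewise smooth windows, at every rate of growth of $b$ and without an invariance principle. It shows that weighted BM is as efficient as SV exactly when the window has no kink away from the origin, which settles the Tukey--Hanning case. It shows that \eqref{eq:VF} needs an extra term when $r$ is not an integer. It also produces fast estimators with the first-order bias of $\hat\Sigma_L$ and a smaller variance.

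The bias in \eqref{eq:VF} is a limit for one process. It does not guarantee that the estimator is large enough at a given sample size. \citet{KF} add higher-order terms for lugsail SV estimators and derive a bandwidth rule, but their statements are also asymptotic. So is the conservativeness of the initial sequence estimators of \citet{Geyer}. We ask for the matrix inequality
\begin{equation}\label{eq:goal}
\Sigma\preceq\E\hat\Sigma\preceq(1+\eps)\Sigma
\end{equation}
at a finite $n$, simultaneously for all reversible chains with spectrum in a given interval. Theorems~\ref{thm:sv} and~\ref{thm:opt} achieve this with SV and weighted BM estimators. Theorem~\ref{thm:lower} shows that their variance is the smallest possible to first order, and that no window bounded by one attains it. The optimal batch sizes are of order $\log(1/\eps)$, so the removal of the growth condition on $b$ is essential here.

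Several ideas are borrowed. The moment representation of reversible autocovariances was used for variance estimation by \citet{Geyer} and \citet{BS}. Flat-top windows \citep{PR} already have exponentially small bias under geometric decay, and \citet{Efr} gives sharp asymptotic constants for analytic spectral densities. Our window adapts the equal-ripple design of \citet{Dolph}, using the conformal map familiar from Zolotarev's problems \citep{Akh}. Related extremal problems occur in stable extrapolation \citep{DT,BG} and in high-dimensional regression \citep{Lu}. The lower bounds use the one-dimensional subfamily method of \citet{Donoho} and \citet{Low}; see also \citet{DS}.

\section{Lag windows and assumptions}

Let $\{Y_t\}$ be a strictly stationary process in $\mathbb R^p$ with mean $\mu$. Put $Z_t=Y_t-\mu$ and $R(s)=\E[Z_tZ_{t+s}^\top]$. We observe $Y_1,\dots,Y_n$, with sample mean $\bar Y$. For $s\ge0$, let $\hat R(s)=\hat R(-s)^\top=n^{-1}\sum_{t=1}^{n-s}(Y_t-\bar Y)(Y_{t+s}-\bar Y)^\top$. We write $A\preceq B$ if $B-A$ is positive semidefinite.

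A lag window is an even, finitely supported sequence $(k_s)$. Often $k_s=k(s/b)$ for a function $k$. The lugsail version of $k$ is $k_L(x)=\{k(x)-ck(rx)\}/(1-c)$, where $r\ge1$ and $0\le c<1$.

SV and BM estimators are \emph{quadratic}. That is, they have the form $\hat\Sigma_A=\sum_{t,u=1}^nA_{tu}Z_tZ_u^\top$ for a symmetric matrix $A$. This expression does not involve $\mu$ if the rows of $A$ sum to zero. Define the \emph{effective window} and the \emph{variance index} by
\[
k_s^A=\sum_{t-u=s}A_{tu},\qquad V(A)=n\sum_{t,u}A_{tu}^2 .
\]
Then $\E\hat\Sigma_A=\sum_sk_s^AR(s)$. For Gaussian white noise, $n\Var(\hat\Sigma_A^{ij})=V(A)(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)$. Lemma~\ref{lem:var} in the appendix extends this identity, up to a remainder, under the following condition of the type introduced by \citet{DL}.

\begin{assumption}\label{ass:mix}
$\E\|Y_1\|^4<\infty$, and there are $C<\infty$ and $\eta\in(0,1/2]$ such that
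\[
\big|\Cov\big(Z_{t_1}^{(i_1)}\cdots Z_{t_v}^{(i_v)},\,Z_{t_{v+1}}^{(i_{v+1})}\cdots Z_{t_l}^{(i_l)}\big)\big|\le C(1+t_{v+1}-t_v)^{-2-\eta}
\]
for $l\in\{2,4\}$, $1\le v<l$, all $t_1\le\dots\le t_l$ and all coordinates $i_1,\dots,i_l$.
\end{assumption}

\begin{remark}
By Davydov's covariance inequality, Assumption~\ref{ass:mix} holds if $\E\|Y_1\|^{4+2\delta}<\infty$ and the strong mixing coefficients satisfy $\alpha(n)=O(n^{-(2+\eta)(1+2/\delta)})$. This is the mixing rate of \citet{VF}, so their assumption implies ours when all moments are finite. For heavy tails ours is not a formal weakening, since they ask for $\max(4,2+\delta)$ moments together with the conditions on $D$ and $b$.

Four moments suffice if $Y_t=g(X_t)$ and the Markov operator of $\{X_t\}$ has norm less than one on mean zero functions in $L^2$. Indeed, by interpolation its powers then decay geometrically on mean zero functions in $L^{4/3}$ and $L^4$, and H\"older's inequality applies.
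\end{remark}

\section{Weighted BM estimators}

\subsection{Notation}

For a batch size $s$, let $a_s=\lfloor n/s\rfloor$ and $\bar Y_l(s)=s^{-1}\sum_{t=1}^sY_{ls+t}$. Let $\bar Y(s)$ be the average of $\bar Y_0(s),\dots,\bar Y_{a_s-1}(s)$. The BM estimator is
\[
\hat\Sigma_s=\frac{s}{a_s-1}\sum_{l=0}^{a_s-1}\{\bar Y_l(s)-\bar Y(s)\}\{\bar Y_l(s)-\bar Y(s)\}^\top ,
\]
and the weighted BM estimator with window $(k_s)$ is
\begin{equation}\label{eq:wbm}
\hat\Sigma_k=\sum_{s\ge1}w_s\hat\Sigma_s,\qquad w_s=s(k_{s-1}-2k_s+k_{s+1}).
\end{equation}
Put $W=\sum_s|w_s|$. \citet{LF} and \citet{VF} center at $\bar Y$ instead of $\bar Y(s)$. The two versions agree when $s$ divides $n$, and the variance results of this section hold for both (Appendix~\ref{app:wbm}).

\subsection{Bias and variance}

\begin{assumption}\label{ass:win}
The window is $k_s=k(s/b)$, where $k$ is even, continuous and compactly supported, with $k(0)=1$. On $(0,\infty)$, the derivative $k'$ has jumps $d(x)=k'(x+)-k'(x-)\ne0$ at a finite, possibly empty, set $\mathcal K$ of rational points, and is Lipschitz on each remaining interval. Further, $b\to\infty$, $n/b\to\infty$, and $bx$ is an integer for each $x\in\mathcal K$.
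\end{assumption}

We call the points of $\mathcal K$ kinks. For positive rationals $x$ and $y$, let $\gcd(x,y)$ be the largest number of which both are integer multiples. Define
\[
\Xi(k)=\frac13\sum_{x,y\in\mathcal K}d(x)\,d(y)\,\min(x,y)\,\gcd(x,y)^2 .
\]
The results of this section are proved in Appendix~\ref{app:wbm}.

\begin{theorem}\label{thm:wbm}
Let Assumption~\ref{ass:win} hold. If $\sum_s|s|^q\|R(s)\|<\infty$ for some $q\ge1$, and $\{1-k(x)\}/|x|^q$ has a finite limit $\beta_q$ as $x\to0$, then
\[
\Bias(\hat\Sigma_k)=\beta_q\,\Gamma^{(q)}b^{-q}+o(b^{-q})+O(n^{-1}).
\]
Under Assumptions~\ref{ass:mix} and~\ref{ass:win},
\[
\frac nb\Var(\hat\Sigma_k^{ij})\to\Big[\int_{-\infty}^\infty k(x)^2dx+\Xi(k)\Big](\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2).
\]
\end{theorem}

The constant for the SV estimator is $\int k^2$ \citep{Andrews}. Thus $\Xi(k)$ is the entire cost of using non-overlapping batches.

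\begin{corollary}\label{cor:smooth}
$\Xi(k)\ge0$, with equality if and only if $k$ has no kinks. In particular, for the Tukey--Hanning window and each of its lugsail versions, weighted BM has the same variance constant as SV.
\end{corollary}

\begin{corollary}\label{cor:lug}
Let $r=u/v$ in lowest terms, let $b$ be a multiple of $u$ with $b\to\infty$ and $n/b\to\infty$, and let $\hat\Sigma_L$ use weights $c_n\to c\in[0,1)$. Under Assumption~\ref{ass:mix},
\[
\frac nb\Var(\hat\Sigma_L^{ij})\to\Big[\frac1r+\frac{r-1}{r(1-c)^2}+\frac{2c\,(1-v^{-2})}{3r^2(1-c)^2}\Big](\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2).
\]
\end{corollary}

\begin{remark}
For integer $r$, which includes all settings recommended by \citet{VF}, this is \eqref{eq:VF} without the growth condition on $b$. For other $r$ the batches are not nested, and the variance is larger if $c>0$. Our proof does not use theirs, whose final display in the arXiv version has a remainder $o(1)$ where $o(b/n)$ is needed.
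\end{remark}

\subsection{Computational efficiency}

Once the cumulative sums of $Y_t$ are stored, $\hat\Sigma_s$ costs $O(np^2/s)$ operations. A piecewise linear window with $2M$ kinks therefore costs $O(np+Mnp^2/b)$. Theorem~\ref{thm:wbm} shows how to place the kinks so that most of $\Xi$ disappears.

\begin{corollary}\label{cor:avg}
Let $k_L$ be a lugsail Bartlett window with rational $r$. For $M\ge1$ and a small rational $y>0$, put
\[
k^{M,y}(x)=\frac1M\sum_{i=1}^Mk_L(z_ix),\qquad z_i=1+y(2i-M-1).
\]
This window has the same first-order bias as $k_L$ and uses at most $2M$ batch sizes. As $y\to0$, its variance constant tends to $\int k_L^2+\Xi(k_L)/M$.
\end{corollary}

For the zero lugsail ($r=2$, $c=1/2$), the constant falls from $5/2$ to $4/3+7/(6M)$. For the over lugsail ($r=3$, $c=1/2$), it falls from $3$ to $46/27+35/(27M)$.

\section{Optimal lugsail lag windows}

\subsection{Notation}

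Fix $0<\rho<1$ and $\rho_0\in[-\rho,0]$, and let $I=[\rho_0,\rho]$.

\begin{assumption}\label{ass:rev}
$R(s)=\int_I\lambda^{|s|}Q(d\lambda)$ for a finite measure $Q$ whose values are positive semidefinite matrices.
\end{assumption}

By the spectral theorem, this holds for every square integrable function of a stationary reversible chain whose spectrum on mean zero functions lies in $I$. The choice $\rho_0=-\rho$ covers all reversible chains with absolute spectral gap at least $1-\rho$. The choice $\rho_0=0$ is for positive Markov operators, such as those of lazy chains and random scan Gibbs samplers.

Let $\tau(\lambda)=(1+\lambda)/(1-\lambda)$, so that $\Sigma=\int_I\tau(\lambda)Q(d\lambda)$. Write $\tau=\tau(\rho)$ for the largest integrated autocorrelation time, and put $\kappa=\tau(\rho_0)/\tau$. The complete elliptic integrals with modulus $\kappa$ are
\[
K=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\kappa^2t^2)}},\qquad
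K'=\int_1^{1/\kappa}\frac{dt}{\sqrt{(t^2-1)(1-\kappa^2t^2)}} .
\]
Both are at least $\pi/2$, and $K\to\pi/2$ as $\rho\to1$. Throughout, $0<\eps\le1/2$ and $L=\log(1/\eps)$.

\subsection{The window}

For an integer $m\ge1$, put $T=m\pi K/K'$. For $x\in I$ and $s\ge0$, define
\begin{equation}\label{eq:f}
\begin{split}
\theta(x)&=\frac{\pi}{K'}\int_1^{\tau/\tau(x)}\frac{dt}{\sqrt{(t^2-1)(1-\kappa^2t^2)}},\\
\nu(dx)&=\frac{2\sinh T}{\pi}\,\frac{\sin (m\theta(x))}{1-x}\,dx,\qquad f_s=\int_Ix^s\,\nu(dx).
\end{split}
\end{equation}
Take the smallest $m$ with $T\ge\log(18/\eps)$, and set $b=\lceil\tau(2T+\log\tau)/4\rceil$. Let $\bar f_s$ equal $1$ for $s<0$, $f_s$ for $0\le s<b$, and $0$ for $s\ge b$. For a smoothing length $1\le h\le b$, the window is
\begin{equation}\label{eq:window}
k_0=\tilde f_0,\qquad k_{\pm s}=\frac{\tilde f_s+\tilde f_{s-1}}2\ \ (s\ge1),\qquad\text{where }\ \tilde f_s=\frac1{h^2}\sum_{i,j=0}^{h-1}\bar f_{s-i-j}.
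\end{equation}
It vanishes for $|s|>b+2h-2$, and $k_0$ is within $\eps/6$ of one. We consider the estimators
\begin{align*}
\dot\Sigma_*&=\frac1{1-\eps/3}\sum_{|s|\le b}k_s\frac{n}{n-|s|}\hat R(s)&&\text{with } h=1,\\
\hat\Sigma_*&=\frac1{1-\eps/3}\,\hat\Sigma_k&&\text{with } h=\lceil b/(1+\log b)\rceil .
\end{align*}
The next two theorems are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:sv}
Let $n\ge36b/\{\eps\,\tau(\rho_0)\}$. Then $\dot\Sigma_*$ satisfies \eqref{eq:goal} for every process obeying Assumption~\ref{ass:rev}, in every dimension. Its variance index is at most $\tau(L/K+6)$.
\end{theorem}

\begin{theorem}\label{thm:opt}
The weights of $\hat\Sigma_*$ satisfy $W=O(\log^3b)$, with an absolute constant.
\begin{enumerate}
\item[(a)] Let $n\ge12\max(b,\tau W/\eps)$. Then $\hat\Sigma_*$ satisfies \eqref{eq:goal} for every process obeying Assumption~\ref{ass:rev}, in every dimension.
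\item[(b)] Fix $I$, and let $\eps\to0$ with $b^3=O(n)$. Under Assumption~\ref{ass:mix} alone,
\[
\frac{n}{L}\Var(\hat\Sigma_*^{ij})\to\frac{\tau}{K}\,(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2).
\]
\item[(c)] In the same limit, if $\|R(s)\|=O(|s|^{-q-1-\eta})$ for some $q\ge1$ and $\eta>0$, then $\Bias(\hat\Sigma_*)=o(b^{-q})+O(n^{-1}\log^3b)$.
\end{enumerate}
\end{theorem}

Part (a) needs only two moments. Parts (b) and (c) show that $\hat\Sigma_*$ remains consistent if the process is not reversible or if $I$ is chosen wrongly.

\subsection{Lower bounds}

The following bounds hold at every sample size, even if $\mu$ is known and the bias may have either sign. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $p=1$. Suppose $|\E\hat\Sigma-\Sigma|\le\eps\Sigma$ for every centered Gaussian process obeying Assumption~\ref{ass:rev}.
\begin{enumerate}
\item[(a)] If $\hat\Sigma=\hat\Sigma_A$ is quadratic, then $V(A)\ge\tau(L/K-4)$.
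\item[(b)] If also $k^A_s\le1+\eps$ for all $s$, then $V(A)\ge 2L/\log(1/\rho)-5\tau$.
\item[(c)] If $\hat\Sigma$ is any measurable function of the data, then the supremum over these processes with $\Sigma>0$ satisfies
\[
\sup\frac{n\Var(\hat\Sigma)}{2\Sigma^2}\ge\tau\Big\{\frac{L-\log(1+L)}{K}-10\Big\}.
\]
\end{enumerate}
\end{theorem}

For $n$ as in Theorem~\ref{thm:sv}, the least variance index $V^*$ compatible with \eqref{eq:goal} therefore satisfies
\[
\frac{\log(1/\eps)}{K}-4\ \le\ \frac{V^*}{\tau}\ \le\ \frac{\log(1/\eps)}{K}+6 ,
\]
uniformly in $I$ and $\eps$. Part (c) shows that nonlinear estimators cannot improve the leading term.

\begin{remark}
When $\rho_0=0$, part (c) is also matched at finite $n$. The covariance matrix of the data then has operator norm at most $\Sigma$, so $n\Var(\hat\Sigma_A)/(2\Sigma^2)\le V(A)$ for every Gaussian process in the class.
\end{remark}

\begin{remark}
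Part (b) covers every effective window bounded by one. It also covers every effective window that peaks at lag zero, since white noise forces $k_0^A\le1+\eps$. We have $\kappa\ge\tau^{-2}$, and $(1-t^2)(1-\kappa^2t^2)<(1-\kappa t^2)^2$ for $t\ne0$. Hence
\[
K>\int_0^1\frac{dt}{1-t^2/\tau^2}=\frac\tau2\log\frac1\rho .
\]
So the coefficient of $L$ in (b) is strictly larger than $\tau/K$ for every $I$, and the ratio tends to $\pi/2$ as $\rho\to1$. For small $\eps$, an efficient window must therefore rise above one. This gives an optimality argument for the lugsail shape.
\end{remark}

\section{Practical considerations}

\citet{VF} choose $r$ and $c$ from a rough bound on the correlation. The window \eqref{eq:window} takes the same input, together with a tolerance $\eps$. To compare the two, let $R(s)=\rho^{|s|}$ and let $n\to\infty$ with $b$ fixed. By \eqref{eq:mean} and \eqref{eq:ar} below, the relative bias of $\hat\Sigma_L$ tends to
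\[
\frac{2\rho\,\{cr(1-\rho^{b/r})-(1-\rho^b)\}}{(1-c)(1-\rho^2)\,b}.
\]
This is negative for the zero lugsail at every $b$. For the over lugsail it is asymptotic to $2\rho/\{(1-\rho^2)b\}$. Setting its absolute value equal to $\eps$ and using Corollary~\ref{cor:lug} gives the first two rows of Table~\ref{tab:comp}.

\begin{table}[ht]
\centering
\caption{Leading term, as $\eps\to0$, of the variance index needed for relative bias $\eps$ on $I=[0,\rho]$.}
\label{tab:comp}
\begin{tabular}{|l|c|c|}
\hline
Estimator & Variance index & $\rho=.95$\\ \hline
Over lugsail BM & $6\rho/\{(1-\rho^2)\eps\}$ & $58.5/\eps$\\
Zero lugsail BM & $5L/\log(1/\rho)$ & $97.5\,L$\\
Any window bounded by one & at least $2L/\log(1/\rho)$ & $39.0\,L$\\
$\dot\Sigma_*$ and $\hat\Sigma_*$ & $\tau L/K$ & $24.8\,L$\\ \hline
\end{tabular}
\end{table}

With $\eps=n^{-1/2}$, the sample size conditions of Theorem~\ref{thm:opt} hold for all large $n$. Under Assumptions~\ref{ass:mix} and~\ref{ass:rev}, $\hat\Sigma_*$ then has nonnegative bias and mean squared error $O(n^{-1}\log n)$. The best order for the over lugsail is $n^{-2/3}$ when $\Gamma^{(1)}\ne0$. Computing $\hat\Sigma_*$ takes $O(np^2\log b)$ operations, with $b=O(\log n)$.

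\section{Discussion}

Theorem~\ref{thm:wbm} puts weighted BM on the same footing as SV estimation, since bias and variance can both be read off the window. For reversible chains, Theorems~\ref{thm:sv}--\ref{thm:lower} determine the variance that must be paid to remove negative bias.

Some limitations remain. The guarantee \eqref{eq:goal} concerns expectations under stationarity, and it requires a valid bound $\rho$. Like other lugsail estimators, ours need not be positive semidefinite. The additive constants have not been optimized and may matter at moderate $\eps$, and we have not run simulations. Finally, we do not know whether the term $\log(1+L)$ in Theorem~\ref{thm:lower}(c) is necessary.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:wbm}}\label{app:wbm}

Summation by parts in \eqref{eq:wbm} gives
\begin{equation}\label{eq:parts}
\sum_{s\ge1}w_s(1-|j|/s)_+=k_j .
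\end{equation}
Let $v(s)=s\Var\{\bar Y_0(s)\}=\sum_j(1-|j|/s)_+R(j)$. Expanding the sum of squares gives $\E\hat\Sigma_s=\{a_sv(s)-v(sa_s)\}/(a_s-1)$. Hence
\begin{equation}\label{eq:mean}
\E\hat\Sigma_k=\sum_jk_jR(j)+\sum_sw_s\frac{v(s)-v(sa_s)}{a_s-1}.
\end{equation}
We will use repeatedly that $s(a_s-1)\ge n/2$ for $s\le n/4$.

Extend $n\times n$ matrices by zero to $\mathbb Z^2$. Let $\|A\|$ be the Frobenius norm, and put $\Delta(A)^2=\sum_{t,u}(A_{t+1,u}-A_{tu})^2$.

\begin{lemma}\label{lem:var}
Let Assumption~\ref{ass:mix} hold and let $1\le b\le n$. Suppose that $n\Delta(A)^2\le\ell^2$ and $|A_{tu}|\le(\ell/n)(1\{|t-u|\le b\}+b/n)$. Then
\[
n\Var(\hat\Sigma_A^{ij})=V(A)(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)+O(\ell^2b^{1-\eta}),
\]
with a constant that depends only on the process.
\end{lemma}

\begin{proof}
Put $c(x,y)=\sum_{t,u}A_{tu}A_{t+x,u+y}$. Since $A$ is symmetric,
\begin{align*}
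\Var(\hat\Sigma_A^{ij})={}&\sum_{x,y}\{R_{ii}(x)R_{jj}(y)+R_{ij}(x)R_{ji}(y)\}\,c(x,y)\\
&+\sum_{t,u,t',u'}A_{tu}A_{t'u'}\,\mathrm{cum}\big(Z_t^{(i)},Z_u^{(j)},Z_{t'}^{(i)},Z_{u'}^{(j)}\big).
\end{align*}
The difference $\|A\|^2-c(x,y)$ is half the squared distance from $A$ to its translate by $(x,y)$. That distance is at most $2\|A\|$, and also at most $(|x|+|y|)\Delta(A)$. So the difference lies between $0$ and $(|x|+|y|)\|A\|\Delta(A)$. Now $\sum_x|x|\|R(x)\|<\infty$ and $n\|A\|^2=O(\ell^2b)$. Thus $n$ times the first sum equals $V(A)(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)+O(\ell^2b^{1/2})$.

For the second sum, order the four times and let $g$ be the largest of the three gaps. The cumulant equals the covariance of the products on the two sides of this gap, minus products of two covariances of which at least one spans the gap. Therefore
\begin{equation}\label{eq:cum}
|\mathrm{cum}|=O\{(1+g)^{-2-\eta}\}.
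\end{equation}
There are $O\{n(1+g)^2\}$ quadruples with largest gap $g$. Suppose $g>b$. If one of $|t-u|$ and $|t'-u'|$ is at most $b$, then one gap is at most $b$, and the count is $O(nbg)$. If both are, then two gaps are at most $b$, and the count is $O(nb^2)$. Since $g\le n$, the total of $|A_{tu}A_{t'u'}|$ over quadruples with largest gap $g$ is in all cases $O\{\ell^2n^{-1}(1+\min(g,b))^2\}$. Multiplying by \eqref{eq:cum} and summing over $g$ gives $O(\ell^2b^{1-\eta}/n)$.
\end{proof}

The matrix of $\hat\Sigma_s$ is $A_s=(\Pi_s-J_s)/(a_s-1)$. Here $\Pi_s$ is the orthogonal projection onto the span of the $a_s$ batch indicators, and $J_s$ is the rank one projection onto their sum. For $s\le n/4$, the entries of $\Pi_s/(a_s-1)$ are at most $2/n$, and those of $J_s/(a_s-1)$ are at most $4s/n^2$. Each column of either matrix changes value at most twice. So if the batch sizes are at most $b\le n/4$, Lemma~\ref{lem:var} applies to $A=\sum_sw_sA_s$ with $\ell=O(W)$.

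To evaluate $V(A)$, let $\chi$ be the $1$-periodic function equal to $x(1-x)$ on $[0,1]$, and put
\[
\Omega_a(x)=1-\frac6a\sum_{l=1}^a\chi(lx)=\frac6{\pi^2}\sum_{j\ge1}\frac1{j^2}\cdot\frac1a\sum_{l=1}^a\cos(2\pi jlx).
\]
The second form comes from the Fourier series of $\chi$, and shows that $|\Omega_a|\le1$. Its inner average is at most $1/(a|\sin\pi jx|)$ in absolute value. By dominated convergence,
\begin{equation}\label{eq:irr}
\Omega_{a}(x')\to0\quad\text{as }a\to\infty\text{ and }x'\to x,\text{ for irrational }x.
\end{equation}
For $u/v$ in lowest terms, $lu$ runs through all residues modulo $v$ in each period. Since $6\sum_{i=0}^{v-1}\chi(i/v)=v-1/v$,
\begin{equation}\label{eq:rat}
\Omega_a(u/v)=v^{-2}+O(v/a).
\end{equation}
For $s\le t$, write $\omega(s,t)=\omega(t,s)=s^2\,\Omega_{a_t}(t/s)/(3t)$.

\begin{lemma}\label{lem:index}
If $w_s=0$ for $s>b$, and $b\le n/4$, then $A=\sum_sw_sA_s$ satisfies
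\[
V(A)=\sum_jk_j^2+\sum_{s,t}w_sw_t\,\omega(s,t)+O\{W^2(1+b^2/n)\}.
\]
\end{lemma}

\begin{proof}
Let $s\le t\le b$. The trace of a product of two orthogonal projections lies in $[0,1]$ if one has rank one. Hence
\[
n\,\tr(A_sA_t)=\{1+O(b/n)\}\frac{st\,\tr(\Pi_s\Pi_t)}{n}+O(b^2/n).
\]
The number $st\,\tr(\Pi_s\Pi_t)$ counts ordered pairs of times that share both an $s$-batch and a $t$-batch. An $s$-batch contains $s^2$ pairs and is split by at most one boundary $lt$. That boundary leaves $j=lt\bmod s$ times on its left, and so removes $2j(s-j)=2s^2\chi(lt/s)$ pairs. Incomplete batches at the end affect $O(st)$ pairs. The count is therefore $ns-2s^2\sum_{l=1}^{a_t}\chi(lt/s)+O(st)$, and
\[
n\,\tr(A_sA_t)=s-\frac{s^2}{3t}+\omega(s,t)+O(b^2/n).
\]
Also $\sum_j(1-|j|/s)_+(1-|j|/t)_+=s-(s^2-1)/(3t)$. Multiply by $w_sw_t$, sum over all $s$ and $t$, and use \eqref{eq:parts}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wbm}]
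Under Assumption~\ref{ass:win}, the batch sizes are $O(b)$. We have $w_{bx}=x\,d(x)+O(1/b)$ for $x\in\mathcal K$, and $w_s=O(1/b)$ for all other $s$. In particular, $W=O(1)$.

Since $v(s)=\Sigma+O(1/s)$, the second sum in \eqref{eq:mean} is $O(1/n)$. The function $\{1-k(x)\}/|x|^q$ is bounded, so $b^q\sum_j\{k(j/b)-1\}R(j)\to\beta_q\Gamma^{(q)}$ by dominated convergence. This proves the bias formula.

For the variance, $b^{-1}\sum_jk_j^2\to\int k^2$. By Lemmas~\ref{lem:var} and~\ref{lem:index}, it remains to show that $b^{-1}\sum_{s,t}w_sw_t\omega(s,t)\to\Xi(k)$. For $x,y\in\mathcal K$, \eqref{eq:rat} gives
\[
b^{-1}\omega(bx,by)\to\frac{\gcd(x,y)^2}{3\max(x,y)} .
\]
So the pairs of kinks contribute $\Xi(k)$ in the limit.

For real $x,y$ in a bounded interval $(0,C]$, put $H_n(x,y)=b^{-1}|\omega(\lceil bx\rceil,\lceil by\rceil)|$. These functions are uniformly bounded. By \eqref{eq:irr}, they tend to zero whenever $x/y$ is irrational. For $C$ large enough, the remaining pairs contribute at most a constant times
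\[
\int_0^C\!\!\int_0^CH_n(x,y)\,dx\,dy+\sum_{x\in\mathcal K}\int_0^CH_n(x,y)\,dy ,
\]
which tends to zero by dominated convergence.
\end{proof}

Centering at $\bar Y$ adds $sa_s/(a_s-1)$ times the outer product of $\bar Y(s)-\bar Y$ to $\hat\Sigma_s$. By \eqref{eq:cum}, $\E\|Z_1+\dots+Z_l\|^4=O(l^2)$, so $\bar Y(s)-\bar Y$ is $O(s^{1/2}/n)$ in $L^4$. The two versions of $\hat\Sigma_k$ thus differ by $O(b^2/n^2)$ in $L^2$, which does not affect the variance limit.

\begin{proof}[Proofs of the corollaries]
On $\mathcal K$, the matrix $\min(x,y)$ is positive definite. The matrix $\gcd(x,y)$ is positive semidefinite: after scaling to integers, it is the sum of Euler's totient over the common divisors of $x$ and $y$. It also has a positive diagonal. By the Schur product theorem, $\min(x,y)\gcd(x,y)^2$ is positive definite. The Tukey--Hanning window $\frac12(1+\cos\pi x)1\{|x|\le1\}$ has a Lipschitz derivative, as do its lugsail versions. This proves Corollary~\ref{cor:smooth}.

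For the lugsail Bartlett window with $r>1$, the jumps are $d(1)=1/(1-c)$ and $d(1/r)=-cr/(1-c)$, and $\gcd(1,1/r)=1/u$. Hence
\[
\int k_L^2=\frac{2(1+c^2/r-3c/r+c/r^2)}{3(1-c)^2},\qquad
\Xi(k_L)=\frac{1+c^2/r-2c/u^2}{3(1-c)^2}.
\]
Both formulas also hold for $r=1$, and their sum is the constant in Corollary~\ref{cor:lug}. Replacing $c$ by $c_n$ changes the standard deviation by $o\{(b/n)^{1/2}\}$.

In Corollary~\ref{cor:avg}, the $z_i$ average to one, so $\beta_1$ is unchanged. The kinks are $x/z_i$, with jumps $z_id(x)/M$, where $x$ runs over the kinks of $k_L$. Pairs with the same $i$ contribute $\Xi(k_L)/M$ in the limit. For $i\ne l$, the ratio of $x/z_i$ to $x'/z_l$ tends to $x/x'$ without being equal to it. Its denominator in lowest terms therefore diverges, and the greatest common divisor tends to zero. Finally, $k^{M,y}\to k_L$ in $L^2$.
\end{proof}

\section{Lag window calculations}

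\begin{lemma}\label{lem:G}
For any $m\ge1$, let $T$, $\nu$ and $f_s$ be as in \eqref{eq:f}. Put $G(\lambda)=1-(1-\lambda)\sum_{s\ge0}f_s\lambda^s$ and $N=\tau T\tanh T/(2K)$.
\begin{enumerate}
\item[(i)] $|G|\le1$ on the closed unit disc, and $|G|\le2e^{-T}$ on $I$. On $|\lambda|=1/2$ we have $|G|\le2e^{-\gamma T}$, where $\gamma>0$ depends only on $I$.
\item[(ii)] $\sum_{s\ge0}f_s=N$, $\sum_{s\ge0}f_s^2\le N$ and $0\le f_0\le2$. Also $|f_s|=O\{\log(s+2)\}$, with an absolute constant.
\item[(iii)] $\Lambda:=\int_I\tau(x)\,|\nu|(dx)\le\tau e^T/\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct a function $G$ with property (i) and then identify its coefficients. The Schwarz--Christoffel integral
\[
\Phi(z)=\int_0^z\{(1-t^2)(1-\kappa^2t^2)\}^{-1/2}dt
\]
maps the upper half-plane conformally onto the rectangle $(-K,K)\times(0,K')$, and extends to a homeomorphism of the closures in the Riemann sphere \citep{Akh}. It sends $[-1,1]$ to the bottom side, $[1,1/\kappa]$ to the right side, $[-1/\kappa,-1]$ to the left side, and the rest of the extended real line to the top. It satisfies $\Phi(-\bar z)=-\overline{\Phi(z)}$, and $\operatorname{Re}\Phi(z)$ has the sign of $\operatorname{Re}z$. For $\operatorname{Im}z\ge0$, put
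\[
G(\lambda)=\frac{\cosh\{T(1-\Phi(z)/K)\}}{\cosh T},\qquad z=\tau\,\frac{1-\lambda}{1+\lambda}.
\]
Since $TK'/K=m\pi$, this function is real on the bottom, right and top sides of the rectangle. By Schwarz reflection, it extends to a bounded analytic function on the sphere with $z\in[-1/\kappa,-1]$ removed. The removed set is $\{\lambda:1/\lambda\in I\}$. In particular, $G$ is analytic on $|\lambda|<1/\rho$, has real Taylor coefficients $g_j$, and satisfies $G(1)=1$.

The unit circle corresponds to $\operatorname{Re}\Phi=0$, and $I$ corresponds to $\operatorname{Re}\Phi=K$. On $|\lambda|=1/2$ we have $\gamma K\le\operatorname{Re}\Phi\le K$ for some $\gamma>0$, by compactness. The bound $|\cosh(x+iy)|\le\cosh x$ and the maximum principle give (i).

Let $\Psi(\zeta)=\{1-G(1/\zeta)\}/(\zeta-1)$. This function is bounded and analytic off $I$, vanishes at infinity, and has continuous boundary values from either side of $I$. As $\zeta$ approaches $x\in I$ from above, $z$ approaches $-\tau/\tau(x)$ from above, and $\Phi(z)\to-K+iK'\theta(x)/\pi$. So $G(1/\zeta)\to\cosh\{2T-im\theta(x)\}/\cosh T$, and
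\[
-\frac1\pi\operatorname{Im}\Psi(x+i0)=\frac{2\sinh T}{\pi}\,\frac{\sin(m\theta(x))}{1-x}.
\]
Cauchy's formula, on a contour shrinking to $I$, gives $\Psi(\zeta)=\int_I(\zeta-x)^{-1}\nu(dx)$. Expanding in $\lambda=1/\zeta$ yields $\{1-G(\lambda)\}/(1-\lambda)=\sum_sf_s\lambda^s$. So $G$ is the function in the statement.

At $\lambda=1$ we have $dz/d\lambda=-\tau/2$ and $\Phi'(0)=1$. Hence $\sum_sf_s=G'(1)=N$. On the unit circle, $|G|\le1$ implies $|1-G|^2\le2\operatorname{Re}(1-G)$. By Parseval's identity and $\sum_jg_j=1$,
\[
\sum_sf_s^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|1-G(e^{iy})|^2}{|1-e^{iy}|^2}\,dy
\le\sum_jg_j\,\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos jy}{1-\cos y}\,dy=\sum_jjg_j=N .
\]
Next, $1-f_s=\sum_{j\le s}g_j$ is a partial Fourier sum of a function bounded by one. The Lebesgue constants give the logarithmic bound, and $f_0=1-G(0)\in[0,2]$. This proves (ii).

Part (iii) follows from $2\sinh T\le e^T$ and $\tau(x)/(1-x)\le2/(1-x)^2=\tau'(x)$.
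\end{proof}

\begin{lemma}\label{lem:window}
For $1\le h\le b$, the window \eqref{eq:window} satisfies
\[
\Big|\sum_sk_s\lambda^{|s|}-\tau(\lambda)\Big|\le\frac\eps6\,\tau(\lambda)\quad(\lambda\in I),
\qquad\sum_sk_s^2\le\frac{\tau T}{K}+4(h-1).
\]
Also $|k_{s-1}-2k_s+k_{s+1}|=O(h^{-2}\log b)$ for $s\ge1$, with an absolute constant.
\end{lemma}

\begin{proof}
Let $G_b(\lambda)=\sum_{s\ge0}(\bar f_{s-1}-\bar f_s)\lambda^s=1-(1-\lambda)\sum_{s=0}^{b-1}f_s\lambda^s$, and let $U(\lambda)=h^{-1}\sum_{j=0}^{h-1}\lambda^j$. Replacing $\bar f$ by $\tilde f$ multiplies $G_b$ by $U^2$. Therefore
\[
\sum_sk_s\lambda^{|s|}=(1+\lambda)\sum_{s\ge0}\tilde f_s\lambda^s=\tau(\lambda)\{1-U(\lambda)^2G_b(\lambda)\}.
\]
For $\lambda\in I$, \eqref{eq:f} gives
\[
|G_b(\lambda)-G(\lambda)|\le2\rho^b\sum_{s\ge b}|f_s|
\le\frac{2e^T\rho^{2b}}{\pi}\int_{-\rho}^{\rho}\frac{dx}{(1-|x|)^2}\le\tau e^T\rho^{2b}\le e^{-T}.
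\]
The last step uses $\rho\le e^{-2/\tau}$ and the choice of $b$. Thus $|U^2G_b|\le3e^{-T}\le\eps/6$ on $I$.

By Jensen's inequality and Lemma~\ref{lem:G}(ii), $\sum_sk_s^2\le2\sum_{s\ge0}\tilde f_s^2\le2\{N+2(h-1)\}$, and $2N\le\tau T/K$. The last claim follows from the logarithmic bound on $f_s$ and the identities
\[
\tilde f_s-2\tilde f_{s-1}+\tilde f_{s-2}=\frac{\bar f_s-2\bar f_{s-h}+\bar f_{s-2h}}{h^2},\qquad
k_0-\frac{\tilde f_0+\tilde f_{-1}}2=\frac{f_0-1}{2h^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Given $y>0$, we use Lemma~\ref{lem:G} with $m=\lfloor yK'/(\pi K)\rfloor$. We take $y=L$ in part (a) and $y=L-\log(1+L)$ in part (c). If $m=0$, then $y/K<\pi/K'\le2$ and these parts are trivial. Otherwise $y-2K\le T\le y$. Since $T\tanh T\ge T-2Te^{-2T}\ge T-1/e$ and $K\ge\pi/2$,
\begin{equation}\label{eq:N}
2N\ge\tau(y/K-9/4),\qquad\Lambda\le\tau e^y/\pi .
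\end{equation}
Put $\phi_s=f_{|s|}=\int_Ix^{|s|}\nu(dx)$ for $s\in\mathbb Z$. Then
\[
S:=\sum_s\phi_s=\int_I\tau(x)\,\nu(dx)=2N-f_0,\qquad\sum_s\phi_s^2\le2N-f_0^2 .
\]

\emph{Part (a).} Write $k_s=k_s^A$. The Cauchy--Schwarz inequality on each diagonal of $A$ gives $V(A)\ge\sum_sk_s^2$. Applying the bias condition to AR(1) processes gives
\begin{equation}\label{eq:rel}
\Big|\sum_sk_s\lambda^{|s|}-\tau(\lambda)\Big|\le\eps\,\tau(\lambda),\qquad\lambda\in I.
\end{equation}
Integrating against $\nu$ yields $\sum_sk_s\phi_s\ge S-\eps\Lambda$. Hence, by \eqref{eq:N} with $y=L$, every window satisfying \eqref{eq:rel} obeys
\begin{equation}\label{eq:seq}
\sum_sk_s^2\ge2\sum_sk_s\phi_s-\sum_s\phi_s^2\ge2N-1-2\eps\Lambda\ge\tau(L/K-4).
\end{equation}

\emph{Part (b).} The numbers $e_s=1+\eps-k_s$ are nonnegative. By \eqref{eq:rel} at $\lambda=\rho$, they satisfy $\sum_se_s\rho^{|s|}\le2\eps\tau$. Let $j=\lfloor L/\log(1/\rho)\rfloor$. Then $\rho^j\ge\eps$, so $\sum_{|s|\le j}e_s\le2\tau$. Since $k_s^2\ge2k_s-1\ge1-2e_s$,
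\[
V(A)\ge2j+1-4\tau\ge2L/\log(1/\rho)-5\tau .
\]

\emph{Part (c).} For $\vartheta\in[-1,1]$, consider the centered Gaussian process with $Q=\delta_0+(|\nu|+\vartheta\nu)/(L\Lambda)$. This is a positive measure on $I$. Since $|S|\le\Lambda$,
\[
\Sigma_\vartheta=1+\frac1L+\frac{\vartheta S}{L\Lambda}\le1+\frac2L .
\]
The covariance matrix $C_\vartheta$ of the data dominates the identity. Its derivative $C'$ has entries $\phi_{t-u}/(L\Lambda)$. So the Fisher information satisfies
\[
\tfrac12\|C_\vartheta^{-1/2}C'C_\vartheta^{-1/2}\|^2\le\tfrac12\|C'\|^2\le nN/(L\Lambda)^2 .
\]
Let $v$ be the supremum in the statement, which we may assume finite. The family is smooth and the estimator has bounded second moments, so the Cram\'er--Rao inequality applies. It gives
\[
\Big|\frac{d}{d\vartheta}\E_\vartheta\hat\Sigma\Big|\le\frac{(1+2/L)\sqrt{2Nv}}{L\Lambda}.
\]
The bias condition gives $\E_1\hat\Sigma-\E_{-1}\hat\Sigma\ge2S/(L\Lambda)-2\eps(1+1/L)$. Integrating over $\vartheta$, we obtain $(1+2/L)\sqrt{2Nv}\ge S-\eps\Lambda(1+L)$. By the arithmetic--geometric mean inequality, $S\ge2N-2$ and \eqref{eq:N},
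\[
(1+2/L)^2v\ge2N-4-2\eps\Lambda(1+L)\ge\tau(y/K-7).
\]
If the right side is negative, the claim is trivial. Otherwise use $(1+2/L)^{-2}\ge1-4/L$ and $y\le L$ to get $v\ge\tau(y/K-7)-4\tau/K\ge\tau(y/K-10)$.\qed

\section{Proofs of Theorems~\ref{thm:sv} and~\ref{thm:opt}}\label{app:upper}

Under Assumption~\ref{ass:rev}, $\E\hat\Sigma_A=\int_Ie_A(\lambda)Q(d\lambda)$, where $e_A(\lambda)=\sum_{t,u}A_{tu}\lambda^{|t-u|}$. Also $(1+\eps/3)/(1-\eps/3)\le1+\eps$. Since $Q$ is positive semidefinite, $\hat\Sigma_A/(1-\eps/3)$ satisfies \eqref{eq:goal} whenever $|e_A(\lambda)-\tau(\lambda)|\le\eps\tau(\lambda)/3$ on $I$. By Lemma~\ref{lem:window}, it is enough to prove
\begin{equation}\label{eq:center}
\Big|e_A(\lambda)-\sum_sk_s\lambda^{|s|}\Big|\le\frac\eps6\,\tau(\lambda),\qquad\lambda\in I,
\end{equation}
where $A$ is the matrix of the estimator before division by $1-\eps/3$.

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
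Here $A=PBP$, where $B_{tu}=k_{t-u}/(n-|t-u|)$ and $P$ is the projection that subtracts the mean. Let $C_{tu}=\lambda^{|t-u|}$. The left side of \eqref{eq:center} is $|\tr\{B(PCP-C)\}|$.

The row sums of $C$ lie in $[0,\tau(\lambda)]$ if $\lambda\ge0$, and in $[-1,1]$ if $\lambda<0$. In both cases they are at most $\tau(\lambda)/\tau(\rho_0)$ in absolute value. So the entries of $PCP-C$ are at most $3\tau(\lambda)/\{n\tau(\rho_0)\}$ in absolute value. Since $\tau T/K\le4b/\pi$, Lemma~\ref{lem:window} gives
\[
\sum_{t,u}|B_{tu}|=\sum_s|k_s|\le\{(2b+1)\,4b/\pi\}^{1/2}\le2b .
\]
Thus \eqref{eq:center} holds for $n\ge36b/\{\eps\tau(\rho_0)\}$.

We have $\|PBP\|\le\|B\|$ and $b/n\le\eps/36$. So the variance index of $\dot\Sigma_*$ is at most
\[
(1-\eps/3)^{-2}(1-\eps/36)^{-1}\,\tau T/K\le(1+\eps)\,\tau T/K ,
\]
where the inequality follows by convexity from its cases $\eps=0$ and $\eps=1/2$. By the choice of $m$, $T/K\le L/K+(2/\pi)\log18+2\le L/K+3.841$. Using $\eps L\le1/e$ and $\eps\le1/2$, we get $(1+\eps)T/K\le L/K+6$.
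\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The batch sizes are at most $3b$. Lemma~\ref{lem:window} gives $w_s=O(b^{-1}\log^3b)$, and so $W=O(\log^3b)$.

\emph{Part (a).} For $R(j)=\lambda^{|j|}$,
\begin{equation}\label{eq:ar}
v(s)=\tau(\lambda)\Big\{1-\frac{2\lambda(1-\lambda^s)}{s(1-\lambda^2)}\Big\}.
\end{equation}
The fraction has the sign of $\lambda$ for every $s$. It is at most $\tau/s$ in absolute value, because $4\rho/(1-\rho^2)\le\tau$. Hence $|v(s)-v(sa_s)|\le\tau(\lambda)\,\tau/s$. By \eqref{eq:mean} and $3b\le n/4$, the left side of \eqref{eq:center} is at most $2\tau W\tau(\lambda)/n\le\eps\tau(\lambda)/6$.

\emph{Part (b).} For fixed $I$, $T=L+O(1)$ and $b$ is of order $L$. By \eqref{eq:rat}, $\omega(s,t)=\gcd(s,t)^2/\{3\max(s,t)\}+O(b^3/n)$. Grouping pairs by their greatest common divisor $d$ gives
\[
\sum_{s,t\le3b}\frac{\gcd(s,t)^2}{\max(s,t)}\le\sum_{d\le3b}d\sum_{s',t'\le3b/d}\frac1{\max(s',t')}\le18b^2 .
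\]
Lemma~\ref{lem:index} now yields $V(A)=\sum_sk_s^2+O(\log^6b)$. By Lemma~\ref{lem:window} and \eqref{eq:seq}, $\sum_sk_s^2=\tau L/K+O(h)$, and $h=o(L)$. The remainder in Lemma~\ref{lem:var} is $O(b^{1-\eta}\log^6b)=o(L)$. Since $1-\eps/3\to1$, the claim follows.

\emph{Part (c).} The second sum in \eqref{eq:mean} is $O(W/n)$, and $\eps$ is exponentially small in $b$. Cauchy's estimate and Lemma~\ref{lem:G}(i) give $|1-f_s|\le\sum_{j\le s}|g_j|\le2^{s+2}e^{-\gamma T}$. So for some $\gamma'\in(0,1)$, $\max_{|s|\le\gamma'b}|1-k_s|$ is exponentially small in $b$. The remaining lags contribute $O(\log b)\sum_{|s|>\gamma'b}\|R(s)\|=o(b^{-q})$ to the bias.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Akhiezer(1990)]{Akh} Akhiezer, N. I. (1990). \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society.
\bibitem[Andrews(1991)]{Andrews} Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica}, 59:817--858.
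\bibitem[Berg and Song(2023)]{BS} Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. \emph{Ann. Statist.}, 51. arXiv:2207.12705.
\bibitem[Brown and Grabovsky(2024)]{BG} Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\bibitem[Chakraborty et~al.(2019)]{CBK} Chakraborty, S., Bhattacharya, S. K., and Khare, K. (2019). Estimating accuracy of the MCMC variance estimator: a central limit theorem for batch means estimators. arXiv:1911.00915.
\bibitem[Chien et~al.(1997)]{CGM} Chien, C., Goldsman, D., and Melamed, B. (1997). Large-sample results for batch means. \emph{Management Sci.}, 43:1288--1295.
\bibitem[Demanet and Townsend(2016)]{DT} Demanet, L. and Townsend, A. (2016). Stable extrapolation of analytic functions. arXiv:1605.09601.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{DS} Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.}, 51. arXiv:2006.00278.
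\bibitem[Dolph(1946)]{Dolph} Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proc. IRE}, 34:335--348.
\bibitem[Donoho(1994)]{Donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22:238--270.
\bibitem[Doukhan and Louhichi(1999)]{DL} Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Process. Appl.}, 84:313--342.
\bibitem[Efromovich(1998)]{Efr} Efromovich, S. (1998). Data-driven efficient estimation of the spectral density. \emph{J. Amer. Statist. Assoc.}, 93:762--769.
\bibitem[Flegal and Jones(2010)]{FJ} Flegal, J. M. and Jones, G. L. (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.}, 38:1034--1070.
\bibitem[Geyer(1992)]{Geyer} Geyer, C. J. (1992). Practical Markov chain Monte Carlo. \emph{Statist. Sci.}, 7:473--483.
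\bibitem[Kurtz-Garcia and Flegal(2026)]{KF} Kurtz-Garcia, R. P. and Flegal, J. M. (2026). Inference optimal long run variance estimation with lugsail kernels. arXiv:2606.17369.
\bibitem[Liu and Flegal(2018)]{LF} Liu, Y. and Flegal, J. M. (2018). Weighted batch means estimators in Markov chain Monte Carlo. \emph{Electron. J. Stat.}, 12:3397--3442.
\bibitem[Liu et~al.(2022)]{LVF} Liu, Y., Vats, D., and Flegal, J. M. (2022). Batch size selection for variance estimators in MCMC. \emph{Methodol. Comput. Appl. Probab.}, 24. arXiv:1804.05975.
\bibitem[Low(1995)]{Low} Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.}, 23:824--835.
\bibitem[Lu(2026)]{Lu} Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\bibitem[Politis and Romano(1995)]{PR} Politis, D. N. and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. \emph{J. Time Ser. Anal.}, 16:67--103.
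\bibitem[Vats and Flegal(2022)]{VF} Vats, D. and Flegal, J. M. (2022). Lugsail lag windows for estimating time-average covariance matrices. \emph{Biometrika}, 109:735--750. Theorem numbers refer to arXiv:1809.04541.
\end{thebibliography}

\end{document}
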